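# A Short Proof of the Attack-Norm Bound for High-dimensional Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline bandit can be hijacked by perturbing the weights of its reward model. The main theorem of Hosseini, Najafi and Soleymani Baghshah (2026) quantifies this effect. With $K$ arms, horizon $T$ and dimension $d\ge KT$, it asserts that a perturbation of norm $\mathcal O(\sqrt{T^3\log T\log d/(Kd)})$ forces UCB along a prescribed trajectory with probability at least $1-2/d$. We give a short, self-contained proof of the stronger bound $\mathcal O(T\sqrt{\log d/d})$. We write down rewards that make UCB follow the trajectory and interpolate them, using no singular-value estimate or random matrix theorem. We assume sub-Gaussian coordinates, a tail condition that the original proof uses but its statement omits. Gaussian data are covered for every $d\ge KT$, and general sub-Gaussian data once $d$ also exceeds a constant. We show that the statement is false without these qualifications. For i.i.d. noise coordinates, it holds in all large dimensions exactly when the noise is sub-Gaussian.

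## 1 Introduction

In offline bandit evaluation, an algorithm such as UCB (Auer et al., 2002) reads logged samples and scores them with a reward model. Hosseini et al. (2026) study an adversary who sees the logs and changes the weights of this model once, before the run. Their Theorem 3.4 concerns linear rewards and product distributions with identity covariance. For $d\ge KT$, it bounds the smallest perturbation that enforces a given trajectory by

$$
\|\delta^*\|_2\le C\sqrt{\frac{T^3\log T\,\log d}{Kd}}
\qquad\text{with probability at least }1-\frac2d. \tag{1}
$$

Their argument turns the $(T-K)(K-1)$ constraints of the attack into equations and estimates the least singular value of the resulting matrix. This matrix is awkward to analyze, because its rows are differences of overlapping sample averages.

We never form this matrix. Before its last decision UCB has read only $T-1$ samples, and along a fixed trajectory these are independent. We first decide what rewards they should receive, and then find weights that produce those rewards. Our contributions are as follows.

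**An explicit attack.** One formula satisfies all the constraints, and a telescoping sum verifies it (Theorem 3.1).

**An elementary norm bound.** The attack is small when each sample is far from the span of the others, which we prove by a short induction. The resulting bound improves (1) by a factor of $\sqrt{(T/K)\log T}$ and holds for every target trajectory (Theorem 3.3).

**The necessary hypotheses.** Read literally, with no tail assumption, (1) is false. We show that the conditions we add cannot be dropped (Section 4).

## 2 Problem Definition and Notation

Let $T>K\ge2$, since otherwise there is nothing to enforce. Each arm $i\in[K]$ has a distribution $P_i$ on $\mathbb R^d$ with mean $\mu_i$, and a log of samples $X^{(i)}_1,X^{(i)}_2,\ldots\sim P_i$. All samples are independent, and the $n$-th pull of arm $i$ returns $X^{(i)}_n$. The adversary replaces the reward $w^\top X$ by $(w+\delta)^\top X$. We assume

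$$\|w\|_2=1,\qquad |w^\top\mu_i|\le1\quad\text{for all } i.$$

This includes the normalization of Hosseini et al., in which $\|\mu_i\|_2=1$ and $w^\top\mu_i$ is $1$ for the optimal arm and $0$ for the others.

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $e_j$ for the standard basis vectors. A random variable $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{u(\xi-\mathbb E\xi)}\le e^{\sigma^2u^2/2}$ for all real $u$. By Markov's inequality, this implies $\mathbb P(|\xi-\mathbb E\xi|>u)\le2e^{-u^2/(2\sigma^2)}$ for $u>0$. Integrating this tail gives $\mathbb E(\xi-\mathbb E\xi)^4\le16\sigma^4$.

**Our Problem:** Fix a target trajectory $a_1,\ldots,a_T\in[K]$ that starts with the initial pulls of UCB, so $a_t=t$ for $t\le K$. Let $N_i(t)=|\{s<t:a_s=i\}|$. The UCB score of arm $i$ in round $t>K$ is

$$
\Lambda_t(i;\delta)=\frac1{N_i(t)}\sum_{n=1}^{N_i(t)}(w+\delta)^\top X^{(i)}_n+\sqrt{\frac{2\log t}{N_i(t)}}.
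$$

A *full-trajectory attack* is a vector $\delta$ such that

$$
\Lambda_t(a_t;\delta)>\Lambda_t(i;\delta)\qquad\text{for all }K<t\le T\text{ and }i\ne a_t. \tag{2}
$$

We write $\|\delta^*\|_2$ for the infimum of $\|\delta\|_2$ subject to (2), with value $+\infty$ if (2) is infeasible.

## 3 Method

The idea is to give each arm an empirical mean that cancels its exploration bonus exactly when its next pull is due. The bonus grows with time, so until that round the score is negative. The scheduled arm therefore always wins, with score zero.

### 3.1 Construction

**Rewards.** For $n\ge1$, let $\tau_{i,n}$ be the round of the $(n+1)$-th pull of arm $i$ in the target trajectory, or $T+1$ if there is no such pull. Put

$$g_i(0)=0,\qquad g_i(n)=\sqrt{2n\log\tau_{i,n}}.$$

If round $s<T$ is the $n$-th pull of arm $i$, define its sample and its desired reward by

$$
X_s=X^{(i)}_n,\qquad y_s=g_i(n-1)-g_i(n).
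$$

(If the bonus is indexed by $\log(t-1)$ instead of $\log t$, use $\tau_{i,n}-1$ in $g_i$. All our bounds are unchanged.)

**Weights.** Let $h_s$ be the component of $X_s$ orthogonal to $\operatorname{span}\{X_r:r<T,\ r\ne s\}$, and set

$$
\widehat\delta=\sum_{s<T}\big(y_s-w^\top X_s\big)\frac{h_s}{\|h_s\|_2^2}. \tag{3}
$$

**Theorem 3.1 (Explicit Attack).** *If $X_1,\ldots,X_{T-1}$ are linearly independent, that is, if every $h_s\neq0$, then $\widehat\delta$ satisfies (2), and*

$$
\|\widehat\delta\|_2\le\frac{\sqrt{2KT\log(T+1)}+\sum_{s<T}|w^\top X_s|}{\min_{s<T}\|h_s\|_2}. \tag{4}
$$

All proofs are in Appendix B.

### 3.2 Theoretical Guarantees: Feasibility and Attack Norm

Theorem 3.1 reduces feasibility to linear independence of the samples.

**Corollary 3.2 (Feasibility).** *If $d\ge T-1$ and each $P_i$ gives zero mass to every hyperplane, then (2) is almost surely feasible.*

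The condition $d>(T-K)(K-1)$ in the feasibility theorem of Hosseini et al. implies $d\ge T-1$, because $(T-K-1)(K-2)\ge0$. We now state the main result.

**Theorem 3.3 (Attack Norm).** *Let $d\ge KT$, and let $P_1,\ldots,P_K$ be product measures with identity covariance and $\sigma$-sub-Gaussian coordinates. For every target trajectory, with probability at least $1-2/d$, the vector $\widehat\delta$ is defined and satisfies (2), and*

$$
\|\delta^*\|_2\le\|\widehat\delta\|_2\le C\,T\sqrt{\frac{\log d}{d}}\le C\sqrt{\frac{T^3\log T\,\log d}{Kd}}. \tag{5}
$$

*This holds in each of the following cases:*

*(a) for all $d\ge d_0$, where $C$ and $d_0$ depend only on $\sigma$;*

*(b) with no further condition on $d$, if the coordinates have densities bounded by $M$, where $C$ depends only on $\sigma$ and $M$.*

*In particular, for $P_i=\mathcal N(\mu_i,I)$ it holds for every $d\ge KT$ with an absolute constant.*

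The bound is read off from (4). Each original reward is $\mathcal O(\sqrt{\log d})$. Each $h_s$ is the projection of a sample onto an independent subspace of dimension at least $d/2$, so its length is $\Omega(\sqrt d)$.

## 4 Counterexamples

Theorem 3.3 has hypotheses that are absent from the printed form of (1). This raises two questions. (**Q1**) Do independence and identity covariance suffice? (**Q2**) If the constant may depend on the noise law, could a weaker tail condition suffice? Both answers are negative.

### 4.1 Identity Covariance Does Not Suffice

**Proposition 4.1 (Infeasible Instances).** *Let $K=2$, $T=5$ and $d\ge10$. There are boundedly supported product measures with identity covariance, normalized as in Hosseini et al., and a target trajectory for which (2) is infeasible with probability at least $1/2$.*

Since $1/2>2/d$, this contradicts the literal statements of their Theorem 3.4 and of their feasibility result, Theorem 3.3. Bounded variables are sub-Gaussian, so it also shows that the threshold $d_0$ in our case (a) cannot be removed.

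### 4.2 Sub-Gaussian Tails Are Necessary

**Proposition 4.2 (Exact Tail Condition).** *Fix a random variable $\xi$ of mean $0$ and variance $1$. Let $P_i$ be the law of $\mu_i+(\xi_1,\ldots,\xi_d)$, where the $\xi_j$ are independent copies of $\xi$. The following are equivalent:*

*(i) $\xi$ is $\sigma$-sub-Gaussian for some $\sigma$.*

*(ii) There are $C$ and $d_0$ such that (1) holds whenever $d\ge\max\{KT,d_0\}$, for every target trajectory and all $w,\mu_i$ normalized as in Hosseini et al.*

Theorem 3.3 thus covers every i.i.d. noise law for which (1) is true in all large dimensions. The proof also shows that the dependence $\sqrt{\log d/d}$ on the dimension is optimal at confidence $1-2/d$, even for Gaussian data.

## 5 Conclusion

The attack-norm bound follows from two facts. Any UCB trajectory is produced by an explicit list of small rewards, and independent high-dimensional samples can be interpolated cheaply. Separating these facts removes the spectral analysis and improves the bound. We make no claim that the dependence on $T$ in (5) is optimal.

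## Appendix A: Related Work

Steering UCB by depressing empirical means goes back to Jun et al. (2018), whose adversary alters rewards online to favor one arm. Liu and Shroff (2019) cast offline reward poisoning as convex optimization, and Zeng et al. (2026) study the injection of records into a warm-start log. The reward-model attack and the bound (1) are due to Hosseini et al. (2026), whose argument is the only one for (1) that we know.

That argument applies a pseudo-inverse to the constraint matrix, factors its noise part through averaging matrices, and invokes a singular-value theorem for Gaussian matrices (Wainwright, 2019, Theorem 6.1). It assumes that each arm is pulled $\mathcal O(T/K)$ times. It also needs the constraint rows to be linearly independent. These rows lie in the span of $T-1$ samples, so independence fails whenever $(T-K)(K-1)>T-1$, for instance when $K=3$ and $T\ge6$. We keep the idea of exhibiting an attack by solving linear equations, but use one equation per sample.

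Our probabilistic step is not new in method. Measuring linear independence by the distance from each vector to the span of the others is standard. Anari et al. (2018) bound this distance by exposing pivot coordinates one at a time, under a conditional anti-concentration hypothesis like the one in Remark B.2. The orthogonal splitting in Lemma B.1 is that of Rudelson and Vershynin (2015, Proposition 6.4). They treat subspaces of every dimension and also need the Brascamp–Lieb inequality. Our subspaces have dimension proportional to $d$, so the splitting alone is enough.

## Appendix B: Proofs

**Proof of Theorem 3.1.** We have $h_s^\top X_s=\|h_s\|_2^2$, and $h_s^\top X_r=0$ for $r\ne s$. Hence (3) gives $(w+\widehat\delta)^\top X_s=y_s$ for all $s<T$.

Fix $K<t\le T$ and an arm $i$, and let $n=N_i(t)\ge1$. The first $n$ rewards of arm $i$ sum to $-g_i(n)$, so

$$
\Lambda_t(i;\widehat\delta)=\sqrt{\frac{2\log t}{n}}-\sqrt{\frac{2\log\tau_{i,n}}{n}}.
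$$

If $i=a_t$, then $\tau_{i,n}=t$ and the score is zero. Otherwise $\tau_{i,n}>t$ and the score is negative. This proves (2).

Each $g_i$ is nondecreasing. Telescoping and Cauchy–Schwarz therefore give

$$
\sum_{s<T}|y_s|=\sum_{i=1}^K g_i(N_i(T))\le\sqrt{2\log(T+1)}\sum_{i=1}^K\sqrt{N_i(T)}\le\sqrt{2KT\log(T+1)}.
$$

The triangle inequality in (3) now gives (4). ∎

**Proof of Corollary 3.2.** For $s<T$, the span of $X_1,\ldots,X_{s-1}$ is a proper subspace independent of $X_s$. Almost surely $X_s$ lies outside it, so Theorem 3.1 applies. ∎

**Proof of Theorem 3.3.** The following lemma controls the denominator of (4).

**Lemma B.1.** *Let $\lambda>0$ and $0<\rho<1$. Suppose that $X\in\mathbb R^d$ has independent coordinates, and that each coordinate $\xi$ satisfies*

$$
\mathbb E\,e^{-\lambda(\xi-b)^2}\le\rho\qquad\text{for all }b\in\mathbb R. \tag{6}
$$

*Then $\mathbb E\exp(-4\lambda\|\Pi_VX\|_2^2)\le\rho^{\dim V-d/4}$ for every subspace $V\subseteq\mathbb R^d$.*

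*Proof.* We use induction on $\dim V$. If $\dim V\le d/4$, the right side is at least $1$. Otherwise $\sum_j\|\Pi_Ve_j\|_2^2=\dim V>d/4$, so some $j$ has $\alpha:=\|\Pi_Ve_j\|_2>1/2$. Let $v=\Pi_Ve_j/\alpha$ and $W=V\cap v^\perp$. Then

$$\|\Pi_VX\|_2^2=(v^\top X)^2+\|\Pi_WX\|_2^2.$$

Every $x\in V$ satisfies $x_j=\alpha\,v^\top x$. In particular, $v_j=\alpha$ and $W\perp e_j$.

Condition on all coordinates of $X$ except the $j$-th, which we call $\xi$. This fixes $\Pi_WX$, and $v^\top X=\alpha(\xi-b)$ for a fixed $b$. Since $4\alpha^2>1$, condition (6) gives

$$
\mathbb E\,e^{-4\lambda\|\Pi_VX\|_2^2}\le\rho\;\mathbb E\,e^{-4\lambda\|\Pi_WX\|_2^2}.
$$

As $\dim W=\dim V-1$, the induction is complete. ∎

**Choice of $\lambda$ and $\rho$.** We choose them so that (6) holds for every coordinate of every $P_i$, and so that $\rho^{d/8}\le2/d^2$.

In case (b), the left side of (6) is at most $M\sqrt{\pi/\lambda}$. Take $\lambda=2^{16}\pi M^2$ and $\rho=2^{-8}$. Then $\rho^{d/8}=2^{-d}\le2/d^2$ for every $d$.

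In case (a), let $\xi'$ be an independent copy of the coordinate $\xi$, and put $\eta=\xi-\xi'$. Then $\mathbb E\eta^2=2$, and $\mathbb E\eta^4\le64\sigma^4$ because $\eta$ is $\sqrt2\sigma$-sub-Gaussian. Using $(\xi-b)^2+(\xi'-b)^2\ge\eta^2/2$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$
\big(\mathbb E\,e^{-\lambda(\xi-b)^2}\big)^2\le\mathbb E\,e^{-\lambda\eta^2/2}\le1-\lambda+8\sigma^4\lambda^2. \tag{7}
$$

Take $\lambda=1/(16\sigma^4)$ and $\rho=\sqrt{1-\lambda/2}$. Then $\rho^{d/8}\le2/d^2$ for all $d\ge d_0(\sigma)$.

**The denominator of (4).** Fix $s<T$ and condition on the other samples. Then $h_s=\Pi_VX_s$ for a fixed subspace $V$ of dimension at least $d-T\ge d/2$. Put $c=\log(1/\rho)/(32\lambda)$. Markov's inequality and Lemma B.1 give

$$
\mathbb P\big(\|h_s\|_2^2\le cd\big)\le e^{4\lambda cd}\rho^{d/4}=\rho^{d/8}\le 2/d^2. \tag{8}
$$

**The numerator of (4).** The coordinates of $X_s$ are independent and $\|w\|_2=1$, so $w^\top X_s$ is $\sigma$-sub-Gaussian. Its mean lies in $[-1,1]$, and hence

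$$
\mathbb P\big(|w^\top X_s|>1+2\sigma\sqrt{\log d}\big)\le2/d^2. \tag{9}
$$

There are fewer than $2T\le d$ events in (8) and (9). With probability at least $1-2/d$, none occurs. Theorem 3.1 then applies, and since $K<T<d$ and $\log d\ge1$,

$$
\|\widehat\delta\|_2\le\frac{\sqrt{2KT\log(T+1)}+T(1+2\sigma\sqrt{\log d})}{\sqrt{cd}}\le\frac{3+2\sigma}{\sqrt c}\;T\sqrt{\frac{\log d}{d}}.
$$

The last inequality of (5) holds because $T\ge3$, so that $(T/K)\log T\ge1$. ∎

**Remark B.2 (Dependent Coordinates).** The proof of Lemma B.1 needs (6) only for the conditional law of each coordinate given the others. The only other use of independent coordinates is (9). For example, let $P_i=\mathcal N(\mu_i,\Sigma_i)$ with $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$. The conditional laws are Gaussian with variances $1/(\Sigma_i^{-1})_{jj}\ge1/\kappa$, and $w^\top X_s$ is $\sqrt\kappa$-sub-Gaussian. So the conclusion of Theorem 3.3 holds for every $d\ge KT$, with $C$ depending only on $\kappa$. This gives one form of the extension to near-product measures that Hosseini et al. conjecture.

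**Remark B.3 (Heavy Tails).** Take any noise law as in Proposition 4.2, with no tail assumption. The first inequality of (7) gives (6) with $\lambda=1$ and $\rho^2=\mathbb Ee^{-\eta^2/2}<1$, so (8) holds for large $d$. Also $\mathbb E(\sum_{s<T}|w^\top X_s|)^2\le2T^2$, so the sum is at most $T\sqrt{2\log d}$ with probability at least $1-1/\log d$. Thus (5) holds for large $d$ with probability at least $1-1/\log d-1/d$, and with $C$ depending on the law. Only the confidence level is lost.

**Proof of Proposition 4.1.** Take $w=\mu_1=e_1$, $\mu_2=e_2$ and the target $(1,2,1,2,2)$. Put $\varepsilon=1/(8d)$. Let the noise coordinates be independent, equal to $0$ with probability $1-\varepsilon$ and to each of $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$. They have mean $0$ and variance $1$.

With probability at least $1-4d\varepsilon=1/2$, the samples $X_1,\ldots,X_4$ all equal their means. The two arms have equal bonuses in rounds $3$ and $5$. On this event, round $3$ requires $(w+\delta)^\top(e_1-e_2)>0$, while round $5$ requires the opposite strict inequality. ∎

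Allowing ties would not rescue (1) with a universal constant, since round $5$ alone forces $\|\delta\|_2\ge1/\sqrt2$ on this event.

**Proof of Proposition 4.2.** Theorem 3.3(a) shows that (i) implies (ii).

For the converse, take $K=2$, $T=3$, $w=\mu_1=e_1$, $\mu_2=e_2$ and the target $(1,2,2)$. Write $X_1-X_2=(1+\eta,D)$ with $D\in\mathbb R^{d-1}$. Here $\eta$ is distributed as $\xi-\xi'$ for an independent copy $\xi'$, and $\eta$ is independent of $D$. Since $\mathbb E\|D\|_2^2=2d-1$, we have $\|D\|_2^2\le4d$ with probability at least $1/2$.

The only constraint is $(w+\delta)^\top(X_1-X_2)<0$. Let $0<u\le\sqrt d$. If $\eta\ge u$ and $\|D\|_2^2\le4d$, then Cauchy–Schwarz gives

$$
\|\delta^*\|_2\ge\frac{1+\eta}{\sqrt{(1+\eta)^2+4d}}>\frac{u}{\sqrt{u^2+4d}}\ge\frac u{\sqrt{5d}}.
$$

Consequently,

$$
\mathbb P\big(\|\delta^*\|_2>u/\sqrt{5d}\big)\ge\tfrac12\,\mathbb P(\eta\ge u). \tag{10}
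$$

Assume (ii). By (10), there is $B>0$ such that $\mathbb P(\eta\ge\sqrt{B\log d})\le4/d$ for all large $d$. Taking $d=\lfloor e^{u^2/B}\rfloor$ gives $\mathbb P(\eta\ge u)\le8e^{-u^2/B}$ for all large $u$. The variable $\eta$ is symmetric, and $\mathbb P(|\xi'|\le2)\ge3/4$ by Chebyshev's inequality. Hence, for all large $u$,

$$
\tfrac34\,\mathbb P(|\xi|\ge u+2)\le\mathbb P(|\eta|\ge u)\le16e^{-u^2/B}.
$$

So there is $L$ such that $\mathbb P(|\xi|\ge u)\le2e^{-u^2/L^2}$ for all $u\ge0$. For a centered variable, this tail bound is equivalent to (i) (Vershynin, 2018, Proposition 2.5.2). ∎

For Gaussian $\xi$, the choice $u=\sqrt{\log d}$ makes the right side of (10) equal to $d^{-1/4+o(1)}$, which exceeds $2/d$ for large $d$. This proves the optimality in $d$ stated in Section 4.2.
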